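# An efficient approximation scheme for the Euclidean uncapacitated Vehicle Routing Problem with arbitrarily many disjoint time windows and depots

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study vehicle routing in Euclidean space of fixed dimension with $p$ disjoint time windows and $m$ depots. Travel takes no time, so the windows only prescribe the order of service, and a route may end at any depot. Earlier approximation schemes for this model restrict $p$. For vehicles of unlimited capacity, we give a deterministic Efficient Polynomial Time Approximation Scheme (EPTAS) in which both $p$ and $m$ are arbitrary. For unit demands and an arbitrary capacity, it yields a $(2+\varepsilon)$-approximation. The main tool is an approximate convexity theorem: once a fleet has polylogarithmically many vehicles, any average of its schedules can be imitated by a single schedule at almost the same cost.

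*Keywords:* Vehicle Routing Problem, Time Windows, Multiple Depots, Efficient Polynomial Time Approximation Scheme

## 1. INTRODUCTION

Vehicle routing, first posed by Dantzig and Ramser (1959), asks for a cheapest family of routes that serve given customers from given depots. In the Capacitated Vehicle Routing Problem with Time Windows (CVRPTW), a route serves at most $q$ customers, each within its own time window. We use the model of Khachay and Ogorodnikov (2019a), in which the $p$ windows are disjoint and a route is feasible if it visits them in order. We treat their setting CVRPTW1, where a route may end at any of the $m$ depots. It includes the single depot problem.

All approximation schemes for this model that we know of need $p$ to be small. Removing the capacity does not remove the difficulty. When distant places are requested alternately, it pays to keep a vehicle near each of them. An optimal solution may thus use polynomially many vehicles at once, and a dynamic program has to remember where they all wait.

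We show that the windows themselves are no obstacle to efficient approximability. In every fixed dimension, the problem with unlimited capacity has an EPTAS with no restriction on $p$ or $m$ (Theorem 3). For an arbitrary capacity this gives the ratio $2+\varepsilon$ (Corollary 1), which matches the classical guarantee of tour partitioning without windows. We do not obtain an approximation scheme for arbitrary finite capacity, or for routes that must return to their own depot when $m>1$.

### 1.1 Related work

Without windows, Polynomial Time Approximation Schemes (PTAS) for the planar problem with bounded or slowly growing capacity are due to Haimovich and Rinnooy Kan (1985), Asano et al. (1997) and Adamaszek et al. (2010). For arbitrary capacity, Das and Mathieu (2015) gave a quasi-polynomial scheme. It was accelerated by Jayaprakash and Salavatipour (2023), and by Sitters (2025) to time $n^{O_\varepsilon(\log\log n)}$.

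For a bounded number of disjoint windows, quasi-polynomial schemes appear in (Song et al., 2016; Song and Huang, 2017). Khachay and Ogorodnikov (2018, 2019a) obtained an EPTAS for fixed $q$, $p$ and $m$, and a PTAS when $p^3q^4$ and $(pq)^2\log m$ are $O(\log n)$. For one depot, they later allowed $p,q\le 2^{\log^{\delta}n}$ with $\delta=\delta(\varepsilon)$ (Khachay and Ogorodnikov, 2019b).

With unlimited capacity, the two extreme cases are understood. One window and one depot give the Traveling Salesman Problem (TSP), which has an EPTAS (Arora, 1998; Rao and Smith, 1998). One customer per window gives a minimum cost flow problem, as for offline $k$-server (Chrobak et al., 1991). In between, the only constant ratio known to us comes from a reduction to the asymmetric TSP (Svensson et al., 2020).

We borrow several tools: Arora's shifted dissection, the bounded instances of Adamaszek et al. and Sitters, and the spare vehicles of Jayaprakash and Salavatipour. We also use linear grouping (Fernandez de la Vega and Lueker, 1981) and an energy increment argument in the style of Frieze and Kannan (1999). The charging in Lemma 2 is related to that of Kisfaludi-Bak et al. (2021). The convexity theorem is in the spirit of the Shapley–Folkman lemma (Starr, 1969) and of lamination in the calculus of variations.

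Section 2 fixes the problem and the notation. Section 3 treats fleets of polylogarithmic size, and Section 4 dissects a solution into such fleets. Section 5 proves the convexity theorem, Section 6 assembles the scheme, and Section 7 concludes.

## 2. PROBLEM STATEMENT

An instance consists of $n$ customers $X$ and $m$ depots $Y$ in $\mathbb R^d$, a window $t(x)\in\{1,\dots,p\}$ for each customer, and a capacity $q$. A *route* is a sequence $y,x_1,\dots,x_k,y'$ with $y,y'\in Y$, $k\le q$ and $t(x_1)\le\dots\le t(x_k)$. We seek routes of minimum total length that serve every customer once. The optimum is $\mathrm{OPT}_q$, and $\mathrm{OPT}=\mathrm{OPT}_\infty$. Let $r(x)$ be the distance from $x$ to the nearest depot.

We may assume $d\ge2$ and $p\le n$, and we add an empty window $0$. Put $h=\lceil\log_2n\rceil$. Constants in $O(\cdot)$ depend only on $d$, and those in $O_\varepsilon(\cdot)$ also on $\varepsilon$. We take $\varepsilon$ small and $n$ large in terms of $\varepsilon$, since smaller instances can be solved exhaustively. The notation $o(\cdot)$ refers to $n\to\infty$. We resolve degenerate positions by infinitesimal perturbation and ignore the rounding of square roots.

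We use the following notions.

(i) A *path* in $\mathbb R^d\times\{0,\dots,p\}$ consists of *moves*, which are segments within one window, and *waits* from $(x,t)$ to $(x,t+1)$. It may be a single point. It *visits* a customer $x$ if it contains $(x,t(x))$. A *system* $\Gamma$ is a multiset of paths. It has $\#\Gamma$ paths, and its moves have total length $|\Gamma|$.

(ii) A *potential* is a function $\pi(x,t)$ that is 1-Lipschitz in $x$ and non-increasing in $t$. It can be read as the price of having a vehicle at $(x,t)$. Its decrease at a fixed point over a time interval is called the *drop*. Let $\Pi_0$ be the set of potentials that vanish at all depots. Put
$$c_\pi(\Gamma)=|\Gamma|+\sum_{\gamma\in\Gamma}\bigl(\pi(\text{start of }\gamma)-\pi(\text{end of }\gamma)\bigr)=\int_\Gamma(d\ell-d\pi),$$
and $\|\Gamma\|_\pi=|\Gamma|+c_\pi(\Gamma)$. The integrand is non-negative, so deleting parts of paths never increases $c_\pi$.

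(iii) A *box* $B$ is the product of a cube of side $s_B$ and an interval of windows. The centre of the cube is its *hub*. Let $D_\pi(B)$ be $s_B$ plus the drop at the hub over the interval. The maximal subpaths of a system inside $B$ are its *pieces*. A path in $B$ is *spanning* if it starts in the first window of $B$ and ends in the last. Such a path satisfies
$$c_\pi(\gamma)=|\gamma|+D_\pi(B)\pm O(s_B).\tag{1}$$

Unless stated otherwise, constructions do not depend on $\pi$, and inequalities hold for all potentials at once.

**Lemma 1.** (a) Suppose that $\Gamma$ visits all customers and that every connected component of its union contains a wait. Then uncapacitated routes of total length at most $\max_{\pi\in\Pi_0}c_\pi(\Gamma)$ can be found in polynomial time.

(b) Let $\Gamma$ use only windows in $[t_0,t_1]$, and let $a,a'$ be multisets of equally many points. Suppose that every component contains a wait or a point of $a\times\{t_0\}$, and that for all $\pi$
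$$c_\pi(\Gamma)\le L+\sum_{u\in a}\pi(u,t_0)-\sum_{u\in a'}\pi(u,t_1).$$
Then some system of length at most $L$ leads from $a\times\{t_0\}$ to $a'\times\{t_1\}$ and contains $\Gamma$.

*Proof.* Balance the ends of the paths by a minimum cost flow of extra moves and waits. In (a) the depots are free sources and sinks. In (b) the additional supplies and demands are $a$ and $a'$. The dual feasible solutions are the potentials, since values on finitely many points extend by $\pi(x,t)=\min_v(\pi(v,t)+|x-v|)$. Duality gives the length bounds.

An integral optimum, together with $\Gamma$, decomposes into paths and cycles. A cycle contains no wait. By the assumption on components, all cycles containing parts of $\Gamma$ can be spliced into the paths. In (a), shortcutting then gives routes. ∎

To meet the condition on components, we *anchor* a hierarchy of boxes as follows.

- In a box with several windows, add a path that waits at the hub.
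- In a one-window box, add a round trip from its hub to the hub of its parent.
- In a final one-window box with $N$ paths, add a closed tour through the hub and their starting points. It has length $O((N+1)^{1-1/d}s_B)$ (Few, 1955).

## 3. SCHEME FOR A SMALL FLEET

In this section the customers are integer points in a cube of side $O(n^2)$, and $K=h^{O_\varepsilon(1)}$. We compute a polynomial list that approximates every spanning system with at most $K$ paths. The construction rests on two points.

(i) Positions are rounded in proportion to their distance from the bulk of the fleet, so a tight convoy is represented almost exactly.

(ii) A vehicle can be far from the bulk at only a few scales, because the fleet around it shrinks each time.

Put $g=\lceil\log_2(Kh)\rceil$, $\delta=\varepsilon/g^4$, $\delta_1=\delta^{d+1}/g$ and $Z=\delta_1^{-d-1}$. A set of at most $Z$ points is *sparse* if it lies in a grid $2^j\mathbb Z^d$ with $2^j\ge h^{-3}$ and has diameter at most $2^jh^3$. A *configuration* is a multiset of at most $2K$ points on a sparse set. Within distance $O(n^2)$ of the customers there are $n^{O(1)}(Kh)^{O(Z)}=n^{O(1)}$ configurations.

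Given a cube of side $s\ge1/4$ and a point $y$ in it, some sparse set approximates every $u$ in the cube within
$$O(\delta_1)\,(|u-y|+s/h).\tag{2}$$
Indeed, take $\delta_1r$-nets of the balls around $y$ of radii $r=s/h,2s/h,4s/h,\dots$, and snap them to a grid of mesh about $\delta_1s/h$.

### 3.1 One window

**Lemma 2.** Given two configurations of equal size and a set of customers in one window, one can find in time $n^{O(1)}$ a system that leads from one configuration to the other, visits these customers, and is shortest up to a factor $1+O(\varepsilon)$.

*Proof.* Scale all points to integers and take a quadtree with a random half-integer shift. Fix optimal paths, of length $L$. For a face $F$ of a cell, let $s_F$ be its side and $C_F$ its set of crossings. Then $\mathbb E\sum_F|C_F|s_F=O(hL)$.

Call $F$ *light* if $|C_F|\le KZh/\delta_1$. The *ports* of a light face are given by (2), where $y$ is the crossing with the least sum of distances to the others. Any other face gets one port. At each crossing, lead the path through the nearest port of the crossed face of every cell that it leaves, by increasing size, and then of every cell that it enters, by decreasing size.

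The detours at light faces cost $O(\delta_1)$ times
$$\sum_F\Bigl(|C_F|\frac{s_F}h+\frac1{|C_F|}\sum_{u,v\in C_F}|u-v|\Bigr).$$
To bound the second term, fix a crossing $u$ and the shift parallel to its hyperplane. Let $n_j$ count the crossings in the dyadic cube of side $2^j$ of this hyperplane that contains $u$, with $n_{-1}=0$. That cube is a face with probability $O(2^{-j})$. Summing over light cubes, the expected contribution of $u$ is
$$O(1)\sum_j\frac{2^{-j}}{n_j}\sum_{i\le j}2^i(n_i-n_{i-1})=O(1)\sum_i\frac{n_i-n_{i-1}}{n_i}=O(g).$$

Regard ports of different cells as different vertices. Within each path, delete parallel edges in pairs until one or two copies remain. Connectivity and parities are preserved, so the edges again form a path with the same ends. The edges at the port of a non-light face now have length $O(KZs_F)=O(\delta_1|C_F|s_F/h)$. The total expected loss is $O(\delta_1gL)$.

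A dynamic program optimizes over such directed graphs. The state of a cell gives its ports, their degree surpluses, their partition into components, and which components contain a starting point. A partial solution is balanced away from the ports of the cell, with the terminals as supplies and demands. Each of its components with a customer contains such a port or a starting point. A transition enumerates the arcs among the $O(Z)$ ports of a cell and its children, with multiplicities $O(K)$. There are $n^{O(1)}(Kh)^{O(Z^2)}=n^{O(1)}$ choices, and we try all shifts. ∎

### 3.2 Many windows

Let $S$ be the set of customers in a rectangle and an interval $I$. For every such set, every depth $j=O(h)$ and every pair of configurations, a table stores the shortest system between them that spans $I$, visits $S$, and is built by the following rules.

(a) If $I$ is one window, apply Lemma 2. If $S$ occupies one point, let one vehicle wait there. An empty $S$ needs no visit.

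(b) Concatenate two entries for a cut of $I$.

(c) Unite two entries of depth $j+1$ for a cut of the rectangle, together with vehicles that only wait.

In every rule, vehicles pass between consecutive configurations along a minimum cost matching. The table takes time $n^{O(1)}$. Now fix a spanning system of $N_0\le K$ paths and length $L$ in a box $B$. We show that the table approximates it.

*Nodes.* A *node* consists of a rectangle with longest side $s$, an interval, and vehicles in the rectangle. The root is $B$. Vehicles move one at a time, and may appear or disappear. At an instant with $N$ vehicles, define
$$\Delta=\frac1{Ns}\sum_{u,v}\max\Bigl(|u-v|,\frac{2s}h\Bigr),\qquad\omega(y)=\frac1h+\frac{\#\{v:|y-v|>s/h\}}N,$$
with $\Delta=0$ if $N=0$. For every point $y$,
$$2N/h\le\Delta=O(\omega(y)N).\tag{3}$$
The *activity* of a period is $\int\omega\,d\ell$ along its moves, plus $s$ for each appearance or disappearance. The quantity $\Delta s$ changes by at most a constant times the activity.

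A node with $s<1$ is terminal. In any other node, cut the interval greedily into alternating *epochs* and *breaks*, beginning and ending with an epoch. A break is one window. An epoch is a maximal, possibly empty, run of windows with activity at most $c\Delta s$. Here $\Delta$ is taken at its start and $c>0$ is a small constant.

During an epoch, $\Delta$ stays within a factor 2 of its initial value, and at least $0.99N$ vehicles are present throughout. By (3), the total movement is $O(cNs)$.

Consider two instants of an epoch at which the moving vehicle has $\omega<1/4$. At least $N/4$ vehicles are within $s/h$ of the mover at both instants. Hence the two positions are at distance at most $2s/h+O(cs)\le s/8$. By averaging, the middle half of the longest side has a cutting hyperplane that avoids these positions and is crossed $O(s^{-1}\int\omega\,d\ell)$ times. For small $c$ this is at most $\Delta$. The two halves, over this epoch, are the *children* of the node.

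Put $\kappa=\delta^d\Delta$. Cut the epoch greedily into $O(\delta^{-d})$ *rounds*. A round either has at most $\kappa$ crossings, or is a single *heavy* window.

- In a heavy window, a crossing vehicle disappears from one child and appears in the other.
- In any other round, it stops at the crossing point and disappears when the round ends. Its path is continued by a *copy* that appears at this point when the round begins.

Thus the children together always have at most $N+\kappa$ vehicles.

*Few scales matter.* Take a chain of nested non-empty nodes at one instant, and a point $y$ of the last one. We claim that
$$\sum_i\omega_i(y)=O(g^2).\tag{4}$$
After $g'=O(g)$ levels the diameter falls below $s_i/h$. Level $j$ adds $O(\delta\omega_jN_j)$ vehicles, and $\delta g'=o(1)$. Therefore
$$\ln\frac{N_{i+g'}}{N_i}\le\frac1h-\omega_i+O(\delta)\sum_{j=i}^{i+g'-1}\omega_j.$$
Sum over the $O(h)$ values of $i$. The left side telescopes to at least $-g'\ln(2K)$, and the last $g'$ terms of (4) are $O(g)$ in total. This proves (4).

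A crossing causes at most one appearance and one disappearance per depth below it, with total activity $O(s)$. So the activity of all nodes together is $O(g^2L)$.

*Supplying the copies.* Add $\lfloor\varepsilon N_0\rfloor$ spare vehicles that start and end at one starting point of the system. Spread them fractionally, so that each vehicle carries mass $1+\lfloor\varepsilon N_0\rfloor/N_0$.

When an epoch begins, place a *stock* of mass $2\lfloor\kappa\rfloor$ at each point of a $\delta s$-net of its hyperplane. This mass, $O(\delta\Delta)$ in total, is borrowed equally from the vehicles present throughout the epoch and is returned at its end. A copy takes its mass from the nearest stock, and the stopped vehicle refills that stock after the round. All this costs $O(\delta\Delta s)$ per epoch.

By (3) and (4), the mass of a vehicle is never reduced by more than $O(\delta g^2)$, so it stays at least 1. If $\varepsilon N_0<1$, then $\kappa<1$ throughout and nothing is borrowed.

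*Rounding.* The mass of a node includes its stocks and those of its descendants. Fix a node and an instant, and let $y$ be the vehicle with the least sum of distances to the others. For a descendant with longest side $s'$, let $y'$ be its point nearest to $y$. Let $V_j$ be the integral of $|u-y'|+s'/h$ over the mass of all descendants $j$ levels down.

We have $V_j\le V_0$. Also $V_j=O(hV_0\max s'/s)$, because $V_0\ge Ns/h$. Hence $\sum_jV_j=O(gV_0)$. The values $\Delta's'$ of the descendants $j$ levels down sum to $O(V_j)$. Each of their epochs displaces mass $O(\delta\Delta')$ by $O(s')$, so $V_0=O(\Delta s)+O(\delta g)V_0$. Consequently
$$\sum_jV_j=O(g\Delta s).\tag{5}$$

If an epoch is followed by a break, its $\Delta s$ is at most $1/c$ times their joint activity. Every other epoch ends together with such an epoch of an ancestor, or with the root. By (5), the sum of $\Delta s$ over all epochs is $O(g^3)(L+N_0s_B)$.

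Cut the interval of every node into *segments* at the ends of its own rounds and breaks, and at the ends of the rounds of its ancestors. Ignore segments inside a heavy window of an ancestor. During any remaining segment, no mass enters or leaves the node. Such a segment is a break, a heavy window, a segment of a terminal node, or a period in which the two children and the stock do not interact. These are the cases of rules (a) and (c).

Round the mass at both ends of every segment by (2), with centres $y'$. By (5), the cuts caused by one epoch cost $O(\delta^{-d}\delta_1g\Delta s)=O(\delta\Delta s)$, including all descendants. In a terminal node the customers coincide, and visiting them costs $O(1)$ per segment with a customer.

We now have a fractional flow in an acyclic network on the rounded points. Its supplies and demands, at the exact endpoints, are integral. The paths that visit customers in the segments of rule (a) are arcs with lower bound 1. The cost is at most $L+O(\varepsilon)(L+N_0s_B)+O(|S|)$. An integral flow of no larger cost exists, and rules (a)–(c) reproduce it up to a factor $1+O(\varepsilon)$. Each spare vehicle adds $O(D_\pi(B))$ to $c_\pi$. We have proved the following.

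**Theorem 1.** Let $K=h^{O_\varepsilon(1)}$. In time $n^{O(1)}$ one can compute, for every set $S$ of customers in a rectangle and an interval $I$, a list of systems that span $I$, visit $S$ and have at most $2K$ paths, with the following property. Let $\Gamma$ be a spanning system of at most $K$ paths that visits $S$, in a box $B$ with interval $I$ and $1\le s_B=O(n^2)$. Then some $\Gamma'$ in the list satisfies, for all $\pi$,
$$c_\pi(\Gamma')\le c_\pi(\Gamma)+O(\varepsilon)\bigl(|\Gamma|+\#\Gamma\,D_\pi(B)\bigr)+O(|S|).$$

The flow above includes the transport from and to the exact endpoints. So the bound survives if we project $\Gamma'$ onto a rectangle containing $\Gamma$ and shortcut it to bend only at customers.

## 4. DISSECTION OF SPACE AND TIME

Here $\Gamma$ is a random system in a box $B$ of side $s$. All counts, lengths and costs are expectations, and $M=\#\Gamma$, $L=|\Gamma|$. For an interval $J$, let $M_J$ and $L_J$ be the number and length of the pieces in $J$. Call $J$ *$b$-balanced* if it is one window, or if
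$$(\text{non-spanning pieces})+L_J/s\le(\text{spanning pieces})+b.$$
Subintervals of balanced intervals are balanced.

**Lemma 3.** Let $b>0$ and $U=\|\Gamma\|_\pi+Ms+bD_\pi(B)$.

(a) The interval of $B$ can be cut into $b$-balanced intervals with $\sum_J(M_J+b)\le9M+2L/s+b$ and $\sum_J(M_J+b)D_\pi(J)=O(U)$.

(b) Each of these can be cut into $O_\varepsilon(1)$ intervals so that making all pieces spanning, by adding waits at their ends, costs $O(\varepsilon)U$.

*Proof.* (a) Cut greedily. If $J$ is not last, adding the next window gives an unbalanced interval $J'$. Then $M_J+b$ is at most $L_{J'}/s$ plus twice the number of path ends in $J'$. A window lies in at most two intervals $J'$, which gives the first bound. For the second, note that $M_J\le2(\text{spanning pieces})+b$ and apply (1).

(b) Cut $J$ greedily into $O(\varepsilon^{-d-1})$ intervals with at most $\varepsilon^{d+1}M_J$ non-spanning pieces each. An added wait costs at most $2\varepsilon s$ plus the drop at the nearest point of an $\varepsilon s$-net. The drops over $J$ at all net points sum to $O(\varepsilon^{-d})D_\pi(J)$. So the cost in $J$ is $O(\varepsilon)M_JD_\pi(J)$. ∎

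The *dissection with threshold $b$* is defined as follows. Enclose $B$ in a randomly shifted cube of side $4s$, at distance at least $s$ from its boundary. Cut time by Lemma 3(a) with parameter $b'=b/(3\cdot32^d)$. Split each resulting box with more than $b$ pieces into $32^d$ equal cubes, and treat these in the same way. Stop at a prescribed side, reached after $O(h)$ levels. The unsplit boxes are the *leaves*. A split box with several windows has at least $b/3$ spanning pieces.

**Lemma 4.** Let $R\ge h$. For some shift, the boxes $A$ of the dissection satisfy
$$\sum_AbD_\pi(A)=O\bigl(h\|\Gamma\|_\pi+Ms+bD_\pi(B)\bigr),$$
and the total length within distance $2s_A/\sqrt R$ of the boundary of its leaf $A$ is $O(hL/\sqrt R)$.

*Proof.* Let $s_i$ be the side at level $i$ and $X_i$ the number of crossings of its grid. By averaging, some shift has $\sum_iX_is_i=O(hL)$ and satisfies the last claim.

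Let $S_i$ be the sum of $(M_J+b')s_i$ over level $i$. Lemma 3(a) gives $S_{i+1}\le\frac{10}{32}S_i+9X_{i+1}s_{i+1}+2L$. Hence $\sum_iS_i=O(hL+(M+b)s)$.

The drops of the children of a split box $A$ sum to $O(D_\pi(A))$, and vanish if $A$ has one window. Otherwise (1), applied to its spanning pieces, bounds $bD_\pi(A)$ by a constant times their cost plus $O(bs_A)$. Sum over the levels. ∎

When shifts must be computed, our paths bend only at integer points and sides are powers of two. Such a path $\gamma$ crosses $O(|\gamma|+1)$ half-integer hyperplanes. So half-integer shifts suffice for the crossing bounds, and we can try them all.

**Lemma 5.** Let $\Gamma$ be of this kind and always visit the customers $S$ of $B$. Let $R\ge h$ be a power of two, let $b\ge R^{d+1}$, and put $U=\|\Gamma\|_\pi+(Ms+bD_\pi(B))/R$. In polynomial time, one can compute a dissection in which some leaves $A$ are split further by a grid of mesh $s_A/R$ and by time cuts. Each final box $E$ gets a random spanning system $\Gamma_E$ that visits its customers, with $\#\Gamma_E=O(bR)$, such that
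$$\sum_Ec_\pi(\Gamma_E)\le c_\pi(\Gamma)+O(\varepsilon)U+O(R|S|),$$
$$\sum_E\bigl(|\Gamma_E|+\#\Gamma_E\,D_\pi(E)\bigr)\le O_\varepsilon(U)+O(R|S|),\qquad\sum_{\text{all boxes}}D_\pi\le R^{d+2}U/b.$$

*Proof.* Dissect with threshold $b$, stopping at side at most $32R$. Then $\sum_AbD_\pi(A)=O(RU)$. There are three kinds of leaves.

- A leaf of side at most $32R$ is final. Serve it by one path that waits at the hub and makes a round trip to each customer.
- A larger leaf containing length more than $2bs_A$ has one window, since it is balanced. It is final too, and its term $\#\Gamma_A\,D_\pi(A)$ is at most its length.
- In any other leaf, with length $L_A$, choose a grid of mesh $s_A/R$ with $O(RL_A/s_A+b)=O(bR)$ crossings. Apply Lemma 3 in each cube with parameter $b/R^{d+1}$.

The quantities $U$ of these applications of Lemma 3 sum to $O(U)$, and the three bounds follow. ∎

## 5. MIXING OF LARGE FLEETS

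We now imitate the average of two systems by a single one. The construction has three steps.

(i) We find boxes in which the difference of the two systems flows almost in one direction.

(ii) In each box we order the vehicles along a random direction, nearly orthogonal to that flow. We count them with signs and colour them in stripes according to the count.

(iii) We follow the first system on one colour and the second on the other.

**Lemma 6.** There is $K_0=h^{O_\varepsilon(1)}$ with the following property. Let $\Gamma_1,\Gamma_2$ be spanning systems in a box $B$, each visiting a set $S$ of customers. Let them have $M_0\le n$ paths and length $L$ together, and put $W_\pi=L+(M_0+K_0)D_\pi(B)$. Then some system $\Gamma$ in the windows of $B$ visits $S$, has a wait or the hub of $B$ in every component, and satisfies
$$c_\pi(\Gamma)\le\tfrac12c_\pi(\Gamma_1)+\tfrac12c_\pi(\Gamma_2)+O(\varepsilon)W_\pi\quad\text{for all }\pi.$$

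The proof takes Sections 5.1–5.4. We write $W_0\le W_\pi$ for the value at $\pi=0$. By (1), $\|\Gamma_i\|_\pi=O(W_\pi)$. With $C_\varepsilon$ from (6) below, we use the constants
$$\delta=\varepsilon^2/C_\varepsilon,\qquad\ln\Lambda=\delta^{-2d-3},\qquad w=\delta^2/\Lambda,\qquad\theta=(w\delta^{2d+3})^2.$$

### 5.1 Boxes with a single direction

Shortcut both systems so that they bend only at customers, each used once per system. Perturb the customers and the path ends by independent Gaussian vectors of deviation $s_B/n^3$, using the same perturbation of a customer in both systems. We double the cube to contain the result. Undoing the perturbation at the end costs $o(s_B)$.

A segment now meets a given cube of side $s_B/n^6$ with probability $O(n^{-3})$. These events are independent for segments without a common vertex. There are $O(n)$ segments, and each shares a vertex with $O(1)$ others. By a union bound over a grid of such cubes, we may assume that every such cube meets $O(1)$ segments. Hence dissections that stop at this side have at most $b$ pieces in *every* leaf.

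Let $k^*=\lceil\theta^{-2}\rceil$ and $R_{k^*}=h^3$. Put $b_k=R_k^{(d+4)^2}$, $R_{k-1}=b_k$ and $K_0=b_0$. We define families of boxes $\mathcal P_0=\{B\},\mathcal P_1,\dots,\mathcal P_{k^*+1}$, each subdividing the pieces of the previous one. For a box $E$ of these families, $\Gamma_E$ denotes its pieces of $\Gamma_1$ and $\Gamma_2$, made spanning by added waits.

Given $\mathcal P_k$, write $R=R_k$, $b=b_k$ and $\kappa=b/R^{d+1}$. Dissect each $\Gamma_E$, $E\in\mathcal P_k$, with threshold $b$. For a leaf $A$ put
$$\sigma=s_A/R,\qquad\rho=s_A/R^{d+4}.$$
Cut the interval of $A$ greedily into at most $1+2L_A/(\kappa\sigma)$ *slices*, each either one window or containing length at most $\kappa\sigma$. Cut $A$ by a randomly shifted grid of mesh $\rho$. In each cube and slice, apply Lemma 3 with parameter $R^{d+5}$ to the pieces of $\Gamma_1\cup\Gamma_2$, without the added waits. The resulting boxes form $\mathcal P_{k+1}$. For such a box $\alpha$, put $M_\alpha=\#\Gamma_\alpha+R^{d+5}$.

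By induction on $k$,
$$\sum_AbD_\pi(A)=O_\varepsilon(h)W_\pi,\qquad\sum_{\alpha\in\mathcal P_{k+1}}M_\alpha D_\pi(\alpha)\le C_\varepsilon W_\pi,\tag{6}$$
where $C_\varepsilon$ is independent of $k$ and $\theta$. The first bound is Lemma 4. For the second, sum the quantities $U$ of Lemma 3:

- the norms contribute $O(W_\pi)$, and the grid crossings contribute $O(L)$;
- the at most $b$ other pieces per slice contribute $\sum_Ab\rho+2L/R^2=o(W_\pi)$;
- the terms $R^{d+5}D_\pi$ contribute $o(W_\pi)$, by the choice of $b$.

The same sum shows that the waits added in one family cost $O(\varepsilon)W_\pi$.

Call a point of a leaf *deep* if it is at distance at least $\sqrt R\sigma$ from the boundary of the leaf. By Lemma 4, Lemma 3(a) and averaging over the grids, we may also assume that
$$\text{length within }2\sqrt R\sigma\text{ of leaf boundaries}+\sum_{\alpha\text{ with non-deep hub}}M_\alpha\rho=o(W_0).\tag{7}$$

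Give $\Gamma_1$ the sign $+$ and $\Gamma_2$ the sign $-$. Let $v(E)\in\mathbb R^d$ be the signed sum of the displacements of the pieces in $E$. This vector is additive under subdivision. So $\sum_{E\in\mathcal P_k}|v(E)|$ is non-decreasing in $k$ and at most $L$. Fix $k\in[1,k^*]$ for which it grows by at most $\theta^2L$ from $k$ to $k+1$.

For $E\in\mathcal P_k$, let $e$ be the direction of $v(E)$, arbitrary if $v(E)=0$. The squared distance from a vector $v$ to the ray $\mathbb R_+e$ is at most $2|v|(|v|-v\cdot e)$. The Cauchy–Schwarz inequality gives
$$\sum_{E\in\mathcal P_k}\ \sum_{\alpha\text{ in }E}\operatorname{dist}(v(\alpha),\mathbb R_+e)\le\sqrt2\,\theta L.\tag{8}$$

### 5.2 Shadows

Fix $E\in\mathcal P_k$. Write $M=M_E$, $s=s_E$ and $L_E=|\Gamma_E|$, and note that $M\ge b^{d+5}$. In each leaf, take the lattice of spacing $\sigma$ whose first axis is $e$. Its points inside the leaf at distance at least $\sigma$ from the boundary are the *sites*.

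Let $z$ be the sum of two independent uniform vectors in a lattice cell. For $x$ in a leaf, round $x+z$ down to the lattice, and let $[x]_z$ be the site nearest to the result. A vehicle at $x$ has its *shadow* at $[x]_z$, so the shadow *hops* between sites. When the interval of a leaf ends, the shadow waits until the next window and then makes a *transfer* hop to its new site.

Take the signed sum of all shadows and average over $z$. For each slice and each pair of sites of its leaf, replace all hops between them by one net hop in the last window of the slice. Orient every hop so that its mass is positive. Lengths of hops are always weighted by mass.

Let $\mu_t$ be the resulting signed measure on the sites after window $t$. In a leaf, it differs from the averaged shadows by total mass $O(\kappa)$, and by zero at the end of a slice. Only $O(1+hM/b)$ leaves contain both $t$ and $t+1$, because split boxes containing both have at least $b/3$ spanning pieces. So $\mu_t$ has total variation $O(M)$.

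Call a hop *regular* if it goes by $\sigma e$ from a deep site. Let $T_E$ be the length of all other hops. We claim that
$$\sum_ET_E=O(\theta)W_0.\tag{9}$$
Hops between leaves have length $O(\sum_Ab\sigma)=o(W_0)$, and hops near leaf boundaries are covered by (7).

Elsewhere, the net mass on a lattice edge in direction $i$ is the signed integral of $f(x)\,dx_i$ over the slice. Here $f\ge0$ is $O(\sigma^{-2})$-Lipschitz and supported within $O(\sigma)$ of the edge. The functions $\sigma f$ of all edges in direction $i$ sum to 1. Replacing $f$ by its value at the hub of each $\alpha$ causes total error $O(L\rho/\sigma)$. Now (8) bounds the sideways and backward hops, which proves (9). The same formula shows that the regular hops have length at most $L_E$.

Call $E$ *bad* if $T_E>\sqrt\theta Ms$. In a bad box with one window, use the shorter of the two systems. In a bad box with several windows, $L_E\le Ms$, and we use the system with fewer paths. By (1), we exceed the average cost by $O(Ms)$. By (9), this sums to $O(\sqrt\theta)W_0$. From now on $E$ is not bad.

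We next arrange the hops of each window in a sequence of *steps*. Transfers come first. Decompose the remaining flow into cycles and into paths of total mass $O(M)$. Discard the cycles, at least half of whose length is irregular.

Call a regular hop on a path *good* if every subpath containing it has at most a tenth of its length irregular. The other regular hops are covered by violating subpaths, and a minimal such cover has overlap at most 2. So all hops that are not good have length $O(T_E)$.

Replace each gap between good hops by one straight step, and likewise the two ends of each path. A path without good hops becomes one step. If $u_1,u_2,\dots$ are the starting points of the good hops of a path, then
$$e\cdot(u_{i+1}-u_i)\ge0.8\times(\text{length of the subpath from }u_i\text{ to }u_{i+1}).\tag{10}$$

Choose a unit vector $e'$ uniformly within distance $1/2$ of $e$. First execute the initial steps of all paths. Then *sweep*: execute the steps from $u_i$ to $u_{i+1}$, and the last good hop of each path, in increasing order of $e'\cdot u_i$. By (10), this respects the order along each path. Then execute the remaining steps.

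The current measure $\mu$ always has total variation $O(M)$. The paths that touch a given leaf have mass $O(b)$. Hence $|\mu|$ is $O(b)$ on each leaf during the sweep.

### 5.3 Stripes

Cut space into *lanes* parallel to $e$ by a randomly shifted grid of mesh $ws$ in $e^\perp$. Let $\xi=\lambda e+\zeta$, where $\zeta$ is standard Gaussian in $e^\perp$ and $\ln\lambda$ is uniform on $[-\ln\Lambda,-\frac12\ln\Lambda]$. Order the points of each lane by their inner product with $\xi$.

The density of $\xi$ is at most $O(\Lambda)$ times the standard Gaussian density. Consider the relation of a point $c$ to a point $u$: before it, after it, or in another lane. Then
$$\Pr[\text{the relations of }c\text{ to }u\text{ and to }u'\text{ differ}]=O\Bigl(\frac{|u-u'|}{w\,|u-c|}\Bigr).\tag{11}$$

Put $P=\delta^{2d+2}M$. Give each lane a square wave $\chi:\mathbb R\to\{\pm1\}$ of period $2P$, with an independent uniform phase. For a site $c$, let $H(c)$ be the current $\mu$-mass before $c$ in its lane. Define the *colour* $\varphi_c$ and the measure $\nu$ by
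$$\varphi_c=\int_0^1\chi\bigl(H(c)+y\mu(c)\bigr)\,dy,\qquad\nu(c)=\varphi_c\,\mu(c).$$
The sum of $\nu$ over consecutive sites of a lane is an integral of $\chi$, so its absolute value is at most $P$. The sum over a whole lane depends only on the $\mu$-mass of the lane.

A step of mass $\beta$ from $u$ to $u'$ within a lane changes $\nu(u)$ by $-\beta\varphi$. Here $\varphi$ is the average of $\chi$ over an interval of length $\beta$ at one end of the range of $u$. We call $\varphi$ the colour of the step. A step between lanes gets colour 0.

Let $\varphi_c(t)$ be the colour of $c$ when the sweep of window $t$ reaches $e'\cdot c$. Let $\varphi_c(t+)$ and $\nu_t$ be the values after that window. Define
$$G_\pi=\sum_{\text{steps}}\beta\varphi\,\bigl(\pi(u,t)-\pi(u',t)\bigr)+\sum_{\text{waits}}\nu_t(c)\bigl(\pi(c,t)-\pi(c,t+1)\bigr).$$
We need three estimates.

**(A) The colours conserve flow.** *We have $|G_\pi|\le Z_1+Z_2D_\pi(E)$, where $Z_1,Z_2\ge0$ do not depend on $\pi$, $\mathbb EZ_1=O(\delta)(L_E+Ms)$ and $\mathbb EZ_2=O(\delta M)$.*

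Subtract a constant so that $|\pi|=O(D_\pi(E))$ on all sites. If every step merely moved $\nu$-mass $\beta\varphi$ from $u$ to $u'$, then $G_\pi$ would telescope to $\int\pi\,d\nu$ at the start minus $\int\pi\,d\nu$ at the end. We first bound the deviation from this rule, and then these two terms.

A step within a lane changes $\nu(c)$, for $c$ between $u$ and $u'$ in the order, by $O(\beta|\mu(c)|/P)$ in expectation over the phase. The opposite change occurs at $u'$. So its expected deviation is at most
$$O(\beta/P)\sum_c|\mu(c)|\cdot\Pr[c\text{ is between}]\cdot|c-u'|.\tag{12}$$
By (11), this is $O(M/(Pw))$ times the length of the step. Steps other than good hops therefore contribute $O(MT_E/(Pw))=O(\delta Ms)$.

Now take a good hop. Sites within $4\sigma$ of $u$ have mass $O(b)=o(P)$. For another site write $c-u=ae+y$ with $y\perp e$. It can be between only if $0<\lambda a+\zeta\cdot y<\lambda\sigma$.

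- If $|a|\le|y|$, the last two factors in (12) have product $O(\lambda\sigma)=O(\sigma/\sqrt\Lambda)$.
- If $|a|>|y|$, then $|a|\ge2\sigma$. Given $\lambda$, the product is $O(\sigma\tau e^{-\tau^2/8})$ with $\tau=\lambda|a|/|y|$, and it is zero if $y=0$. Its average over $\ln\lambda$ is $O(\sigma/\ln\Lambda)$.

Good hops thus contribute $O(ML_E/(P\ln\Lambda))+o(L_E)=O(\delta L_E)$.

Steps between lanes have expected total mass $O(T_E/(ws))$. Each changes $\nu$ by expected total variation $O(\beta M/P)$. They contribute $O(\delta M)$ to $Z_2$.

For an end term, group the lanes into bundles of width $O(\delta s)$. Cut each lane, with centre $o\in e^\perp$, into intervals of length $\delta s$ in the coordinate $\xi\cdot(u-o)/\lambda$. This coordinate is within $O(|\zeta|\Lambda ws)$ of $e\cdot u$. Except with probability $O(\delta)$, the error is at most $\delta s$. Bundles and intervals then divide the sites into $O(\delta^{-d})$ classes of diameter $O(\delta s)$.

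The $\nu$-mass of a class is a sum over lanes of independent terms of mean zero. Each term is bounded by $P$ and by the $|\mu|$-mass of its lane. So its expected absolute value is $O(\sqrt{PM})$. Replacing $\pi$ by a constant on each class costs $O(\delta Ms)$. What remains contributes $O(\delta^{-d}\sqrt{PM})=O(\delta M)$ to $Z_2$, as does the exceptional event.

**(B) The colours change slowly in time.** *For a site $c$ whose leaf contains $t$ and $t+1$, let $n_{c,t}$ be the averaged number of shadows, without signs, that wait there. Let $\mathrm{Var}_{c,t}$ be the variation of $\varphi_c$ from $\varphi_c(t)$ to $\varphi_c(t+1)$. Then*
$$\mathbb E\sum_{c,t}\sigma_c\,(n_{c,t}+\kappa)\,\mathrm{Var}_{c,t}=o(L_E+T_E).$$

A step that alters $H(c)$ or $\mu(c)$ changes $\varphi_c$ by $O(\beta/P)$ in expectation. In the period considered, all other sites in use are at distance at least $\sigma_c$ from $c$. By (11), $\sigma_c$ times the probability of an alteration is
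$$O(|u-u'|/w)\cdot\min(1,\sigma_c/|u-c|).$$
At any time, the weights $n_{c,t}+\kappa$ sum to $O(M)$, and to $O(b)$ in one leaf. Only $O(h)$ leaves have a site with $|u-c|\le R\sigma_c$. So a step contributes its length times $O((M/R+hb)/(wP))=o(1)$.

**(C) The colours are locally constant.** *Fix a deep point $x$ and a window $t$ of its leaf. With probability $1-o(1)$, the colours $\varphi_c(t)$ of all sites within $O(\sigma)$ of $x$, and those of the good hops from them, equal one common value $\pm1$.*

These sites lie in one lane with probability $1-O(1/(wR))$. Consider the part of the sweep within $O(\sigma)$ of $e'\cdot x$. Sites of other leaves are at distance $\Omega(\sqrt R\sigma)$. By (11), when this part begins, the values of $H$ at our sites differ by $O(b+M/(w\sqrt R))$ in expectation.

During this part, paths that touch the leaf change these values by $O(b)$. On any other path, the steps from $u_i$ to $u_{i+1}$ fall in this part with probability $O(\sigma/|u_i-x|)$ over $e'$. If they do, they alter one of our values with probability $O(\ell_i/(w|u_i-x|))$, where $\ell_i$ is their unweighted length, and of course with probability at most 1.

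By (10), the numbers $\min(\ell_i,r)$ with $|u_i-x|\le2r$ sum to $O(r)$. Summing over dyadic $r=\Omega(\sqrt R\sigma)$ gives expected change $O(1/(w\sqrt R))$ per unit of mass.

Hence all relevant arguments of $\chi$ lie in an interval of expected length $o(P)$. This interval is independent of the phase, which proves (C).

### 5.4 The mixed system

For a point $x$ of a leaf, put $\varphi(x,\cdot)=\mathbb E_z\varphi_{[x]_z}(\cdot)$, both in windows and in waits. This function lies in $[-1,1]$, has mean zero, and is $O(1/\sigma)$-Lipschitz in $x$ within a leaf. Give $\Gamma_1$ the weight $(1+\varphi)/2$ and $\Gamma_2$ the weight $(1-\varphi)/2$. Writing $\int^\pm$ for the signed integral along $\Gamma_E$, the weighted cost is
$$\tfrac12c_\pi(\Gamma_E)+\tfrac12\int^\pm\varphi\,d\ell-\tfrac12\int^\pm\varphi\,d\pi.\tag{13}$$
The middle term $Z_0$ has mean zero, and $|Z_0|\le L_E$.

Call an error *negligible* if it is bounded by a random term independent of $\pi$ plus a non-random term, and their expectations sum to $o(W_\pi)$ over all $E$. We show that $-\int^\pm\varphi\,d\pi=G_\pi+O(T_E)$ up to negligible errors.

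1. Fix $z$ and replace each vehicle by its shadow. A hop takes the colour $\varphi_c(t)$ of its lexicographically smaller end. The potentials at a vehicle and at its shadow differ by $O(\sigma)$. Summation by parts bounds the error by $O(\sigma)$ per piece of each leaf, plus $O(\sigma)$ times the variation of the colour along the piece. The first part is negligible by (6). Changes between windows and waits are covered by (B), and changes at hops by (C) and (7).

2. Average over $z$ and pass to net hops. Postponing a hop changes its colour, which is covered by the term $\kappa$ in (B). It also changes the potentials at its ends and the waiting masses. These errors are at most $O(\kappa)$ times the drop at each site, hence $O(\kappa R^d)D_\pi(A)$ per leaf. They are negligible by (6).

3. By (C), a good hop has the colour of its step with probability $1-o(1)$. All other hops and steps have length $O(T_E)$.

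It remains to make the weights integral. Restrict to the boxes $\alpha\in\mathcal P_{k+1}$ and add their waits, at total cost $O(\varepsilon)W_\pi$. In each $\alpha$, replace $\varphi$ by its value $\varphi_\alpha$ at the hub. This costs $O(\rho/\sigma)W_\pi$ in total.

Let the two systems have $n_1$ and $n_2$ paths in $\Gamma_\alpha$, and suppose by symmetry that $n_1\le n_2$. Choose $\vartheta$ uniformly in $(0,\delta)$. In each window and each wait of $\alpha$, follow the second system if $\varphi_\alpha<-1+\vartheta$, and the first otherwise. Every customer is then visited.

This changes $\varphi_\alpha$ by some $\psi\ge-\delta$. Write $\pi$ as its value at the hub plus a term of size $O(\rho)$. Since $\psi(n_1-n_2)\le\delta\,\#\Gamma_\alpha$, the first part raises the cost by at most $\delta M_\alpha D_\pi(\alpha)$. By summation by parts, the rest of the increase is at most
$$\int_{\Gamma_\alpha}|\psi|\,d\ell+O(\rho\,\#\Gamma_\alpha)\bigl(|\psi(\text{first window})|+\mathrm{Var}\,\psi\bigr).$$

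We have $\psi=0$ whenever $\varphi_\alpha=\pm1$, so the terms with $|\psi|$ are negligible by (C) and (7). Next, $\mathbb E_\vartheta\mathrm{Var}\,\psi=O(\mathrm{Var}\,\varphi_\alpha/\delta)$. The boxes $\alpha$ of a leaf that contain a given wait are balanced, so they have at most $3b$ paths in total. As $3b\rho\le\kappa\sigma$, the variation term is negligible by (B).

That term also pays for joining the paths to the hub whenever the chosen system changes. Anchoring all boxes of the $O_\varepsilon(1)$ families and their dissections costs $o(W_\pi)$ by (6). Here we use that $M_\alpha\ge R^{d+5}$, while the hub of the leaf is within $O(R^{d+4}\rho)$ of the hub of $\alpha$.

Finally, fix the random choices separately in each $E$. Absorb the random negligible terms into $Z_1$. The event $Z_2\le\mathbb EZ_2/\varepsilon$ has probability at least $1-\varepsilon$. Conditioning on it, we find an outcome that also satisfies $Z_0+Z_1\le2\varepsilon L_E+2\mathbb EZ_1$. By (A), (6) and (9), the total excess over the average cost is
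$$O(\varepsilon+\sqrt\theta+\delta C_\varepsilon/\varepsilon)W_\pi=O(\varepsilon)W_\pi.$$
This proves Lemma 6. ∎

Repeated mixing gives the convexity theorem.

**Theorem 2.** There is $K_0=h^{O_\varepsilon(1)}$ with the following property. Let $\Gamma$ be a random spanning system in a box $B$ that always visits $S$, with $M=\mathbb E\#\Gamma\le\sqrt n$ and $L=\mathbb E|\Gamma|$. Then some spanning system $\Gamma^*$ in $B$ with at most $2M+K_0$ paths visits $S$ and satisfies, for all $\pi$,
$$c_\pi(\Gamma^*)\le\mathbb Ec_\pi(\Gamma)+O(\varepsilon)\bigl(L+MD_\pi(B)\bigr)+K_0D_\pi(B).$$

*Proof.* Extend the paths to start and end on an $\varepsilon s_B$-net, and condition on $\#\Gamma\le M/\varepsilon$. Since $c_\pi\ge0$, conditioning multiplies its expectation by at most $1/(1-\varepsilon)$.

Now $c_\pi$ depends only on the length and on two count vectors of dimension $O(\varepsilon^{-d})$, for the starts and the ends. Changing these vectors by $\eta$ in $\ell_1$, keeping their totals equal to each other, changes $c_\pi$ by $O(\eta)D_\pi(B)$.

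Draw $2^j$ samples, with $j=O_\varepsilon(1)$ large. By the Markov and Chebyshev inequalities, with positive probability their mean length is at most $1+\varepsilon$ times its expectation, and their mean vectors are within $\varepsilon M$ of their expectations.

Merge the samples along a binary tree. For a merge, apply Lemma 6 with accuracy $\varepsilon^2/j$, and let $K_0'$ be its constant. Round the averaged vectors to integers, and add $O(\varepsilon M/j+K_0')$ vehicles at the hub to absorb the terms with $D_\pi(B)$. Lemma 1(b), followed by projection onto the cube, gives a spanning system again.

Over the $j$ levels, the vectors drift by $\eta=O(\varepsilon M+jK_0')$, and the length grows by $O(\varepsilon L+\eta s_B)$. Take $K_0$ to be a large multiple of $jK_0'$. ∎

## 6. GENERAL SCHEME

The scheme has four stages.

(i) Reduce to bounded instances, and handle those with few routes by Theorem 1.

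(ii) Solve a linear program over dissected solutions, in which vehicles need to be balanced only on average.

(iii) Find one partition that suits most solutions in the resulting distribution.

(iv) Replace the distribution in each final box by one system, using Theorems 1 and 2.

### 6.1 Bounded instances

Customers located at depots are served for free. Group the others into bands of width $1/\varepsilon$ in $\ln r(x)$, with a random offset. Cut each band by a random grid of mesh $r_{\max}/\varepsilon$, where $r_{\max}$ is its largest value of $r$.

Customers $u,v$ are separated with probability $O(\varepsilon)|u-v|/\min(r(u),r(v))$. Cutting a route between them costs at most $2\min(r(u),r(v))$. So solving the parts separately loses $O(\varepsilon)\mathrm{OPT}$ in expectation. We try the polynomially many distinct offsets, and the distinct grids of each band.

In one part, keep only the nearest depot of each customer. Scale and round all points to integers in a cube of side $\Theta(n^2)$. This changes the cost of any solution by $O(n)$. Every route now has length $\Omega_\varepsilon(n^2)$, and $|\pi|=O(n^2)$ on the cube for $\pi\in\Pi_0$. From here on, $\pi\in\Pi_0$. An optimal solution, extended by waits at the depots, is a spanning system with $c_\pi=\mathrm{OPT}$.

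Let $\varepsilon'$ be small enough in terms of $\varepsilon$, the constants above, and those of Lemma 5. We use Theorems 1 and 2 with accuracy $\varepsilon'$, and take $K_0$ from Theorem 2. Let $R$ be a power of two in $[h,2h)$, and put
$$R_2=R^{d+7},\qquad b=K_0R_2^{d+4},\qquad\tau=b/R^{d+3}.$$

If an optimal solution has at most $b$ routes, apply Theorem 1 to the whole instance and complete every list entry by Lemma 1(a). The best result costs $(1+O(\varepsilon))\mathrm{OPT}$. We run both this and the procedure below, and keep the better output. So assume that there are more than $b$ routes. Then $bn^2=O_\varepsilon(\mathrm{OPT})$.

### 6.2 The linear program

A *plan* is any hierarchy of the shape produced by Lemma 5 with ratio $R$ on the whole instance. It consists of a shifted root cube, nested splits into $32^d$ equal cubes, optional last splits by grids of ratio $R$, and time cuts at every level. All corners are half-integral and all sides are at least 1.

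The *region* of a box is the part of it that lies in all its ancestors. Each final box with customers carries a system from its list in Theorem 1, with $K=O(bR)$, projected onto its region and shortcut. If $\Gamma$ is the union of these systems, the *value* of the plan is
$$c_\pi(\Gamma)+\tau\sum_{\text{all boxes}}D_\pi.$$

Apply Lemma 5 and Theorem 1 to an optimal solution. Here $U=O(\mathrm{OPT})$, so we get one plan of value $(1+O(\varepsilon))\mathrm{OPT}$ for all $\pi$.

For a given $\pi$, a plan of minimum value is found by dynamic programming over the $n^{O(1)}$ possible boxes and regions. Values are affine in $\pi$ and involve only $n^{O(1)}$ points. So the ellipsoid method (Grötschel et al., 1981) maximizes the minimum value over $\Pi_0$ in polynomial time. Its dual solution is a distribution on polynomially many plans with
$$\mathbb Ec_\pi(\Gamma)+\tau\,\mathbb E\sum D_\pi\le(1+O(\varepsilon))\mathrm{OPT}\quad\text{for all }\pi\in\Pi_0.\tag{14}$$
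Using (14) also at $\pi=0$ gives $\mathbb E\|\Gamma\|_\pi=O(\mathrm{OPT})$.

### 6.3 A common partition

Take a new quadtree whose root contains the roots of all plans and has four times their side. Choose its shift so that the expected crossings of $\Gamma$, weighted by cell side and summed over all levels, total $O(h\,\mathrm{OPT})$.

A *witness* for a cell $Q$ is a box of a plan whose region meets $Q$ and whose side lies in $[s_Q/R,s_Q)$. A plan has a witness at time $t$ exactly when the region of some box smaller than $Q$ meets $Q$ at that time. So a witness for $Q$ implies one for its parent. Let $N_Q$ be the expected number of witnesses, and put $\eta=\varepsilon/h$.

For each $Q$, cut time greedily into $O(1+N_Q/\eta)$ *stretches*. In each stretch, the expected number of witnesses that meet it without covering it is at most $\eta$. A stretch of a cell at depth $i$ is *open* if some witness covers it with probability more than $(i+1)\eta$.

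If $Q$ is open at time $t$, then so is its parent. The root is always open, and unit cells never are. Hence we get a partition into boxes $A$ by intersecting the non-open stretches of each cell with the open stretches of its parent.

A cell with an open stretch has $N_Q>\eta$. The drop over an open stretch is at most $O(s_Q)$ plus $1/\eta$ times the expected total drop of the witnesses over it. A box of a plan witnesses $O(\log R)$ cells, each at most $R$ times larger. Summing over the boxes $A$ and the open stretches, (14) gives
$$\sum D_\pi\le R^3\,\mathrm{OPT}/\tau.\tag{15}$$

With probability $1-O(\varepsilon)$, a plan has no witness for the cell of $A$ during $A$. Let $\Gamma_A$ be the restriction of $\Gamma$ to $A$, conditioned on this event. Then
$$\sum_A\mathbb Ec_\pi(\Gamma_A)\le(1+O(\varepsilon))\mathrm{OPT}.$$
A piece of $\Gamma_A$ begins in one of three ways.

- It begins at a crossing of the quadtree.
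- It begins at the start of a path, which lies in a final box of side at least $s_A$.
- It is present when $A$ begins. At that time at most $4^d$ final regions meet $A$.

A final box has $O(bR)$ paths. So the choice of the shift, (14) and (15) imply
$$\sum_A\bigl(\mathbb E\#\Gamma_A\,s_A+bD_\pi(A)\bigr)=O(R_2\,\mathrm{OPT}).\tag{16}$$

### 6.4 Rounding

Apply Lemma 5 to each $\Gamma_A$, with ratio $R_2$ and threshold $b$. By (16), the quantities $U$ sum to $O(\mathrm{OPT})$.

For each final box $E$, apply Theorem 2 and then Theorem 1 with $K=O(bR_2)$. They show that the list of $E$ contains a system $\Gamma'_E$ such that, for all $\pi$,
$$c_\pi(\Gamma'_E)\le\mathbb Ec_\pi(\Gamma_E)+O(\varepsilon')\,\mathbb E\bigl(|\Gamma_E|+\#\Gamma_E\,D_\pi(E)\bigr)+O(K_0)D_\pi(E)+O(n_E),$$
where $n_E$ is the number of customers of $E$. Both sides are affine in $\pi$, so we find such an entry by solving one linear program per candidate. The mixing of Section 5 is never carried out by the algorithm.

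By Lemma 5, the values $D_\pi$ of all new boxes sum to $O(R_2^{d+2}\mathrm{OPT}/b)=O(\mathrm{OPT}/(K_0R_2^2))$. Therefore
$$\sum_Ec_\pi(\Gamma'_E)\le(1+O(\varepsilon))\mathrm{OPT}\quad\text{for all }\pi\in\Pi_0.$$

Now anchor the new boxes, the boxes $A$ and the open stretches. The parent of a one-window box of the quadtree is the open stretch of the parent cell that contains its window. One more path waits at the hub of the root throughout.

The waits and round trips cost $o(\mathrm{OPT})$, by (15) and the bound on the new boxes. So do the closed tours, because $(N+1)^{1-1/d}=O(R+NR^{-1/d})$ and $\sum_E\#\Gamma'_E\,s_E=O_\varepsilon(\mathrm{OPT})$. Lemma 1(a) now gives routes of length $(1+O(\varepsilon))\mathrm{OPT}$.

Finding the nearest depots takes time $O(mn)$. Once $n$ is large in terms of $\varepsilon$, every other stage takes time $n^{O(1)}$. Rescaling $\varepsilon$ gives the main result.

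**Theorem 3.** Fix $d$. Consider the Euclidean problem in $\mathbb R^d$ with unlimited capacity, any number of disjoint time windows, and any number $m$ of depots, where routes may end at any depot. For every $\varepsilon>0$, a $(1+\varepsilon)$-approximate solution can be found deterministically in time $O(mn)+f(\varepsilon)\,n^{O(1)}$, with an exponent that depends only on $d$.

**Corollary 1.** In the same setting, with unit demands and any capacity $q$, a solution of cost at most $(2+\varepsilon)\mathrm{OPT}_q$ can be found within the same time bound. If routes may serve $\lceil q/\varepsilon\rceil$ customers, the cost is at most $(1+2\varepsilon)\mathrm{OPT}_q$.

*Proof.* We use the tour partitioning of Haimovich and Rinnooy Kan (1985). A route through $x$ has length at least $2r(x)$, so $\frac2q\sum_xr(x)\le\mathrm{OPT}_q$. Cut each route from Theorem 3 after every $q'$-th customer, with the best offset. A cut after $x$ costs at most $2r(x)$. The total is at most $(1+\varepsilon)\mathrm{OPT}+\frac2{q'}\sum_xr(x)$. Take $q'=q$ or $q'=\lceil q/\varepsilon\rceil$. ∎

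## 7. CONCLUSION

Euclidean routing with unlimited capacity and a free choice of the final depot has an EPTAS in every fixed dimension, however many disjoint time windows and depots there are. As far as we know, this is the first polynomial time approximation scheme in this model with no bound on the number of windows. The function $f$ is very large, so the result concerns approximability and does not give a practical method.

Our mixing exchanges the identities of vehicles, so it preserves neither their loads nor their home depots. Whether the ratio $2+\varepsilon$ in Corollary 1 can be lowered to $1+\varepsilon$ in polynomial time, for all $q$ and $p$ at once, remains open.
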